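\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}

\begin{document}

\title{\bf Distances Release with Differential Privacy\\ when the Routes Are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the release of all pairwise distances in a graph with $V$
vertices, public topology and private edge weights. In a tree the topology
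determines every route, so the distances are linear queries. In a grid or a
general graph the routes depend on the private weights. We determine how much
this can cost under pure differential privacy: it squares the error.\\

\noindent Let $\gamma(w)$ be the factorization norm of the shortest paths under
the weights $w$. Up to logarithmic factors, this is the optimal error for
releasing sums along those paths when they are public. We give one
$\epsilon$-differentially private algorithm that is told nothing about the
routes and has error $\gamma(w)^2V^{o(1)}/\epsilon$ on every graph and every
weight function. The exponent $2$ is optimal. For every $\zeta>0$ we construct
instances with $\mathrm{poly}(h)$ vertices, in which all shortest paths have at
most $h$ edges, and on which every $\epsilon$-differentially private algorithm
has error $\Omega(h^{1-\zeta}/\epsilon)$. Known routes would allow error
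$\tilde O(\sqrt h/\epsilon)$. To our knowledge this is the first lower bound for
private distances that exceeds the discrepancy of the routes by a polynomial
factor.
\end{abstract}

\section{Introduction}

A navigation service would like to publish travel times without exposing the
drivers from whom it learned them. \citet{Sealfon16} modeled this by a graph
whose topology is public and whose weights are protected by differential privacy
(DP). He released all distances with additive error $O(\log^{2.5}V)$ on trees
and $\tilde O(V)$ on general graphs, for fixed privacy parameters.
\citet{FanLi22} asked how the structure of the network affects the error. They
obtained $O(\log^{1.5}h\cdot\log^{1.5}V)$ for trees of depth $h$ and
$\tilde O(V^{3/4})$ for grids.

The worst-case bounds have since improved several times
\citep{Chen23,FanLiLi22,FanLiuZou26,Tofighi26}. The best errors we know of for
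general graphs are $\tilde O(V^{1/2})$ under pure DP and $\tilde O(V^{1/3})$
under approximate DP. For planar graphs the latter improves to
$\tilde O(V^{1/4})$. Graphs with small separators admit smaller errors
\citep{Dinitz25}. The best lower bound is $\tilde\Omega(V^{1/4})$
\citep{Chen23,Bodwin24}. It is proved by freezing the shortest paths and
bounding their discrepancy, and it is tight when the paths are public
\citep{Deng23,Ashvinkumar24}.

A grid differs from a tree in two ways. Its routes overlap in more complicated
patterns, and its routes are hidden, since the private weights choose them. The
first difficulty is measured by the factorization norm $\gamma(w)$ of the routes
(Definition~\ref{def:gamma}). \citet{FanLiuZou26} ask how much error the second
difficulty adds. They show that it does not change the worst-case exponent for
planar graphs under approximate DP. We answer the question for pure DP, comparing
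the two errors on each input.

\begin{itemize}
\item \emph{Hiding the routes at most squares the error.} A single
$\epsilon$-DP algorithm has error
$\gamma(w)^2\,2^{O(\sqrt{\log V\log\log V})}/\epsilon$ on every graph and every
$w$ (Theorem~\ref{thm:upper}). The bound depends on the routes actually in use.
For example, if they lie in $k$ unknown trees, the error is $kV^{o(1)}/\epsilon$
even when the public graph is complete. Since $\gamma(w)=\tilde O(V^{1/4})$
always \citep{Bodwin24}, the worst-case exponent $1/2$ of \citet{Tofighi26} is a
special case. The main step is combinatorial: routes with small factorization
norm can be almost entirely covered by a few shortcuts. Earlier work used good
shortcuts to obtain small error on public routes \citep{Ashvinkumar24}, and our
step goes in the opposite direction.

\item \emph{The square is necessary.} When all shortest paths have at most $h$
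edges, adding noise to each weight gives error $\tilde O(h/\epsilon)$
\citep{Sealfon16}. The same noise gives $\tilde O(\sqrt h/\epsilon)$ if the
routes are known. We prove a lower bound of $\Omega(h^{1-\zeta}/\epsilon)$ for
every $\zeta>0$, on graphs of size polynomial in $h$ whose weights are within a
factor $2$ of each other (Theorem~\ref{thm:lower}). Thus the depth, which enters
the tree bound of \citet{FanLi22} logarithmically, enters almost linearly for
general graphs. No argument with frozen routes can show this. Our construction
stores the private bits in the choice of the route. Its directed version also
rules out smaller additive error for every multiplicative stretch.
\end{itemize}

Our algorithm is information-theoretic and is not efficient. The lower bound is
for pure DP only. Neither result changes the known worst-case exponents in terms
of $V$ alone.

\section{Background: Private Graph Model}

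Let $\mathbf G=(\mathbf V,\mathbf E)$ be a connected simple undirected graph
with $V\ge4$ vertices and $E$ edges. A weight function is a vector
$w\in\mathbb R_{\ge0}^{\mathbf E}$. We identify a path with its edge set and
write $w(F)=\sum_{e\in F}w(e)$. The \emph{table} $d_w$ lists the distances
between all pairs of distinct vertices. It satisfies
$\|d_w-d_{w'}\|_\infty\le\|w-w'\|_1$. The error of a released table $y$ is
$\|y-d_w\|_\infty$. We write $\log$ for the logarithm in base $2$.

\begin{definition}[Differential privacy in the graph model \citep{Sealfon16}]
An algorithm $\mathbf A$ is $(\epsilon,\delta)$-DP if
$\Pr[\mathbf A(w)\in O]\le e^\epsilon\Pr[\mathbf A(w')\in O]+\delta$ for every
event $O$ and all $w,w'$ with $\|w-w'\|_1\le1$. It is $\epsilon$-DP, or pure, if
$\delta=0$.
\end{definition}

\begin{definition}[Routes and their norm]\label{def:gamma}
A \emph{routing} for $w$ is a family $\Pi$ of simple paths, called
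\emph{routes}, that consists of one shortest path for each pair of vertices and
is closed under taking subpaths. Let $J_\Pi$ be its route--edge incidence matrix.
The norm $\gamma_2(J)$ is the minimum, over factorizations $J=AB$, of the largest
Euclidean row norm of $A$ times the largest Euclidean column norm of $B$. Put
\[
\gamma(w)=\min_{\Pi\text{ a routing for }w}\gamma_2(J_\Pi),\qquad
\gamma(\mathbf G)=\max_w\gamma(w).
\]
\end{definition}

A small generic positive perturbation of $w$ has unique shortest paths, and they
form a routing for $w$. If two routes share an edge, their intersection is a
route. The value $\gamma(w)\ge1$ is unchanged by scaling $w$. If the routes have
at most $h$ edges then $\gamma(w)\le\sqrt h$. The recursive tree algorithm of
\citet{Sealfon16} factors the path matrix of a tree with norm $O(\log V)$.
Stacking $k$ such factorizations gives $\gamma(w)=O(\sqrt k\log V)$ when each
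route lies in one of $k$ trees.

\vspace{0.1in}
\noindent\textbf{Public routes.} If $\Pi$ is public, the task is to release the
linear queries $J_\Pi w$. Gaussian noise added through an optimal factorization
has error $\tilde O(\gamma_2(J_\Pi))$ for fixed $\epsilon,\delta>0$. This is
optimal up to logarithmic factors.

\begin{lemma}[\citealp{MN12,NTZ13,MNT20}]\label{lem:linear}
There are constants $\epsilon_0,\delta_0,\beta_0,C>0$ with the following
property. Let $J\in\{0,1\}^{k\times n}$. If an $(\epsilon_0,\delta_0)$-DP
algorithm releases $Jx$ with $\ell_\infty$ error at most $\alpha$ with
probability at least $1-\beta_0$ for every $x\in\{0,1\}^n$, then
$\alpha\ge\gamma_2(J)/(C\log^C(2kn))$.
\end{lemma}

\noindent\textbf{Technical tools.} Call $\mathbf A$ \emph{$\epsilon$-smooth} if
$\Pr[\mathbf A(w)\in O]\le e^{\epsilon\|w-w'\|_1}\Pr[\mathbf A(w')\in O]$ for all
$w,w',O$. Such an algorithm is $\epsilon$-DP, and $w\mapsto\mathbf A(\lambda w)$
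is $\lambda\epsilon$-smooth. The parameters add under adaptive composition.
Adding independent $\mathrm{Lap}(1/\epsilon)$ noise to all weights is
$\epsilon$-smooth \citep{DMNS06}.

\begin{lemma}[Exponential mechanism \citep{MT07}]\label{lem:em}
Suppose each of $n$ public candidates has a loss that is $1$-Lipschitz in $w$ for
the $\ell_1$ norm. Selecting a candidate with probability proportional to
$\exp(-\epsilon\cdot\mathrm{loss}/2)$ is $\epsilon$-smooth. With probability at
least $1-\beta$, the selected loss exceeds the minimum by at most
$(2/\epsilon)\ln(n/\beta)$.
\end{lemma}

\section{Distances Release in General Graphs}

The argument has three steps. We first cover the routes by few shortcuts. We then
use the shortcuts to give a short description of the table of any nearby weight
function. Finally we turn the short descriptions into a private algorithm. The
shortcuts depend on the private routes, but they appear only in a counting
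argument, and the algorithm never constructs them.

\vspace{0.1in}
\noindent\textbf{Covering the routes by shortcuts.} We need a substitute for the
dyadic intervals of a path that works for all routes at once. It comes from
random priorities, as in the treaps of \citet{SA96}.

\begin{lemma}\label{lem:segments}
Let $\Lambda=8\log V+2$. Every routing contains a family of routes, called
\emph{segments}, that includes all of its one-edge routes and satisfies the
following for every route $P$.
\begin{enumerate}
\item[(i)] Any two segments contained in $P$ are nested or edge-disjoint.
\item[(ii)] Each edge of $P$ lies in at most $\Lambda$ segments contained in $P$.
\item[(iii)] $P$ is an edge-disjoint union of at most $\Lambda$ segments.
\end{enumerate}
\end{lemma}

\begin{proof}
Rank the vertices in a uniformly random order. Reading a route from one end, call
a vertex a record if it outranks all earlier vertices. On a route with $n$
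vertices, the number $Z$ of records is a sum of independent Bernoulli variables
with means $1,1/2,\dots,1/n$. Hence $\mathbb E\,2^Z=n+1$. By Markov's inequality
and a union bound over fewer than $V^2$ oriented routes, some ranking gives every
oriented route at most $\Lambda/2$ records. Fix it. A segment is a route whose
interior vertices rank below both ends.

If two segments in $P$ overlapped without being nested, each would have an end in
the interior of the other, and each of these two ends would outrank the other.
This proves (i). The segments in $P$ that contain an edge $uv$ therefore form a
chain. Their ends are records of $P$ read outward from $u$ and from $v$, and each
step of the chain advances at least one end. This proves (ii). For (iii), cut $P$
at its records read from either end. Both sequences of records stop at the top
vertex, and consecutive records bound a segment.
\end{proof}

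Fix a routing and its segments. For a set $\cS$ of segments, let $U_P(\cS)$ be the
set of edges of $P$ that lie in no $S\in\cS$ with $S\subseteq P$. We call these
edges \emph{uncovered}. By (i), the rest of $P$ is an edge-disjoint union of
members of $\cS$.

The next lemma is the main step. Its proof compares the trace norm with a fourth
moment, as in the trace bound for discrepancy \citep{CL01} and in work on
matrices without four-cycles \citep{BHT25}. Here routes may share long subpaths,
and the uncovered part of $J_\Pi$ need not have small norm. We therefore use a
mixed moment of two successive uncovered parts.

\begin{lemma}[Shortcut cover]\label{lem:cover}
There is $\Psi=2^{O(\sqrt{\log V\log\log V})}$ such that the following holds. Let
$\gamma_2(J_\Pi)\le\gamma$, let $s\ge1$, and let
$\mu\in\mathbb R_{\ge0}^{\mathbf E}$ satisfy $\mu(\mathbf E)\le s$. Then some set
$\cS$ of at most $\Psi\gamma^2s$ segments has $\mu(U_P(\cS))\le1$ for every route
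$P$.
\end{lemma}

\begin{proof}
If $s\ge V^2$, take all one-edge routes. Assume $s<V^2$. Let $\mathcal Q$ be any
nonempty set of routes, and let $P,P'$ be independent and uniform in $\mathcal Q$.
It suffices to make $a(\cS):=\mathbb E\,\mu(U_P(\cS))$ at most $1/2$. Then at
least half of $\mathcal Q$ has uncovered mass at most $1$. We repeat on the other
routes $O(\log V)$ times and take the union, since adding segments only shrinks
the sets $U_P$.

Define a matrix with rows $\mathcal Q$ and columns $\mathbf E$ by
\[
X_{\cS}(P,e)=\sqrt{\mu(e)/|\mathcal Q|}\cdot\mathbf 1[e\in U_P(\cS)].
\]
Scaling an optimal factorization of $J_\Pi$ and using
$\|AB\|_{\rm tr}\le\|A\|_F\|B\|_F$ gives
$\|X_\emptyset\|_{\rm tr}\le T:=\gamma\sqrt s$. Each row of
$X_\emptyset-X_{\cS}$ is a sum of scaled indicator vectors of members of $\cS$,
so this matrix has rank at most $|\cS|$.

\emph{One step.} Suppose $|\cS|=N$ and $a(\cS)\le A$, and let $0<a\le A$. We find
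$\cS'\supseteq\cS$ with
\begin{equation}\label{eq:step}
a(\cS')\le a,\qquad |\cS'|\le5\Lambda^3\,\frac Aa\Big(N+\frac{4T^2}a\Big).
\end{equation}
For a segment $S$ put
$g(S)=\mathbb E\big[\mathbf 1[S\subseteq P]\,\mu(S\cap U_P(\cS))\big]$. By (ii),
$\sum_Sg(S)\le\Lambda A$. Let
\[
\tau=\frac a{4\Lambda^2(N+4T^2/a)},\qquad \cS'=\cS\cup\{S:g(S)\ge\tau\}.
\]
At most $\Lambda A/\tau$ segments are added, which gives the size bound in
\eqref{eq:step}. Write $M=X_{\cS}$, $R=X_{\cS'}$ and $b=a(\cS')$. Since
$U_P(\cS')\subseteq U_P(\cS)$, we have $b=\|R\|_F^2=\langle R,M\rangle$.

Define $g'$ like $g$, with $\cS'$ in place of $\cS$. By (iii), $P\cap P'$ is a
disjoint union of at most $\Lambda$ segments. The Cauchy--Schwarz inequality
gives
\[
\mu\big(U_P(\cS')\cap U_{P'}(\cS)\big)^2
\le\Lambda\sum_{S\subseteq P\cap P'}\mu\big(S\cap U_P(\cS')\big)\,
\mu\big(S\cap U_{P'}(\cS)\big).
\]
The expectation of the left side is $\|RM^\top\|_F^2$, and that of the right side
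is $\Lambda\sum_Sg'(S)g(S)$. We have $g'(S)=0$ for $S\in\cS'$ and $g(S)<\tau$ for
all other $S$. Also $\sum_Sg'(S)\le\Lambda b$. Therefore
\begin{equation}\label{eq:moment}
\|RM^\top\|_F^2\le\Lambda^2\tau b.
\end{equation}

Let $n=\lfloor4T^2/a\rfloor$. The singular values of $X_\emptyset$ after the
first $n$ are at most $T/(n+1)$ each and sum to at most $T$. Their squares thus
sum to at most $a/4$. It follows that $M$ is within Frobenius distance
$\sqrt a/2$ of a matrix of rank at most $N+n$. Let $H$ be the orthogonal
projection onto the column space of that matrix. Then $\|H\|_F\le\sqrt{N+n}$ and
$\|(I-H)M\|_F\le\sqrt a/2$. By \eqref{eq:moment},
\[
b=\langle RM^\top,H\rangle+\langle R,(I-H)M\rangle
\le\Lambda\sqrt{\tau b(N+n)}+\tfrac12\sqrt{ab}\le\sqrt{ab}.
\]
Hence $b\le a$, which proves \eqref{eq:step}.

\emph{Iteration.} Let $\ell=\lceil\sqrt{\log V/\log\log V}\rceil$,
$K=(2s)^{1/\ell}$ and $a_i=s/K^i$. Start from $\cS_0=\emptyset$, and apply
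\eqref{eq:step} with $(A,a)=(a_i,a_{i+1})$ for $i=0,\dots,\ell-1$. The numbers
$x_i=a_i|\cS_i|$ satisfy $x_0=0$ and $x_{i+1}\le5\Lambda^3(x_i+4KT^2)$. So
$x_\ell\le8(5\Lambda^3)^\ell KT^2$. As $a_\ell=1/2$, the final set has size at
most $16(5\Lambda^3)^\ell K\gamma^2s$. Both $(5\Lambda^3)^\ell$ and $K$ are
$2^{O(\sqrt{\log V\log\log V})}$.
\end{proof}

\noindent\textbf{Describing nearby tables.} A decoder who knows $w$ wants to learn
$d_{w'}$. Shortcuts will repair the distances that the decoder overestimates. The
underestimates will be repaired by tolls on the decoder's own paths, raised by the
multiplicative rule of online covering \citep{AAABN06}.

\begin{lemma}\label{lem:entropy}
Let $\gamma\ge1$ and $\cX=\{w:\gamma(w)\le\gamma\}$. There is
$\kappa=\gamma^2\,2^{O(\sqrt{\log V\log\log V})}$, with $\kappa\ge1$, such that
for every $w$ and every $r\ge1$ the set
$\{d_{w'}:w'\in\cX,\ \|w'-w\|_1\le r\}$ is covered by at most $e^{\kappa r}$
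balls of radius $1$ in $\ell_\infty$.
\end{lemma}

\begin{proof}
Let $w'\in\cX$ and $\|w'-w\|_1\le s$, where $s\ge1$. We describe $d_{w'}$ up to
error $\rho=O(\log V)$, to a decoder who knows $w$, using
$O(\Psi\gamma^2s\log^3V)$ bits. The lemma follows by applying this to $\rho w$
and $\rho w'$ with $s=\rho r$. If $s>V^2$, we send $d_{w'}-d_w$ rounded to
integers, which takes $O(V^2\log s)=O(s\log V)$ bits. Assume $s\le V^2$.

The encoder fixes a routing for $w'$ of norm at most $\gamma$, and its segments.
To \emph{send} a segment with ends $x,y$ is to give the decoder a new edge $xy$,
called a shortcut, with length in $[d_{w'}(x,y),\,d_{w'}(x,y)+1/V]$. We choose
this length in $d_w(x,y)+\frac1V\mathbb Z$, so it takes $O(\log V)$ bits. The
decoder keeps a vector $z$ of positive tolls, initially $z_0(e)=1/E$. Its estimate
$\hat d$ is the distance in $\mathbf G$ with weights $w+z$, augmented by all
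shortcuts received.

The encoder first sends the segments that Lemma~\ref{lem:cover} provides for the
mass $(w-w')_+$. Then, for $t=1,2,\dots$, as long as some pair has
$\hat d(x,y)<d_{w'}(x,y)-1$, two things happen.
\begin{enumerate}
\item The encoder names such a pair. The decoder picks a simple shortest path for
it in the augmented graph by a fixed rule. Let $F$ be the set of original edges on
this path. The decoder multiplies the tolls on $F$ by $1+1/z_{t-1}(F)$ and calls
the result $z_t$. This adds exactly $1$ to the total toll.
\item Let $2^j$ be the largest power of two dividing $t$. The encoder sends the
segments that Lemma~\ref{lem:cover} provides for $\mu_t=z_t-z_{t-2^j}$, whose
total mass is $2^j$.
\end{enumerate}

To bound the number of rounds, put $u=(w'-w)_+$. Shortcuts never underestimate
$d_{w'}$, so in each round $w'(F)>w(F)+z_{t-1}(F)+1$. In particular $F$ is
nonempty and $u(F)>z_{t-1}(F)+1$. The potential $\sum_eu(e)\ln(Ez_t(e))$ starts at
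$0$. Each round increases it by at least $1$, because $(x+1)\ln(1+1/x)\ge1$ for
$x>0$. Since $z_t(e)\le t+1$, we get $t\le s\ln(E(t+1))$. The process therefore
stops after $t^*=O(s\log V)$ rounds. It sends
$O(\Psi\gamma^2(s+t^*\log V))$ segments, which gives the claimed number of bits.

At the end $\hat d\ge d_{w'}-1$. For the other direction, let $P$ be the route
between $x$ and $y$, and let $U$ be the part of $P$ left uncovered by all the
segments sent. By the binary expansion of $t^*$, the vector $z_{t^*}-z_0$ is a sum
of $O(\log V)$ of the $\mu_t$. Each of them has mass at most $1$ on $U$, and so do
$z_0$ and $(w-w')_+$. Traverse $U$ by original edges and the rest of $P$ by fewer
than $V$ shortcuts. This shows
\[
\hat d(x,y)\le w'(P)+1+(w-w')_+(U)+z_{t^*}(U)\le d_{w'}(x,y)+O(\log V).\qedhere
\]
\end{proof}

\noindent\textbf{The private algorithm.} The covers in Lemma~\ref{lem:entropy}
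depend on the private center $w$, so we cannot select from them directly. Instead
we keep a public set of candidate weight functions and shrink it by random tests.
The loss of a set is its distance from $w$, as in the inverse sensitivity mechanism
\citep{AD20}. For linear queries, related links between geometry and pure DP were
developed by \citet{HT10} and \citet{Nikolov23}.

Fix $\cX$ and $\kappa$ as in Lemma~\ref{lem:entropy}, and assume that $V$ exceeds
a large constant. A \emph{test} is a real function of a table that is
$1$-Lipschitz for $\ell_\infty$. With $C$ a large constant, put
\[
L=\lceil3\log V\rceil,\quad\Delta=5L+2,\quad
n_j=\lceil100L(2^{j+2}\kappa+\ln V)\rceil,\quad\epsilon_1=C\kappa\log^3V.
\]

\begin{algorithm}[h]
\caption{Fit$(\cY,\cT)$: find weights that agree with $w$ on most tests.}
\label{alg:fit}
\begin{algorithmic}[1]
\Require Private $w$; a public nonempty set $\cY\subseteq\cX$ of $\ell_1$
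diameter at most $V^3$; a public distribution $\cT$ on tests.
\For{$j=1,\dots,L$}
\State Draw $n_j$ independent tests $\phi_1,\dots,\phi_{n_j}$ from $\cT$.
\State Partition $\cY$ into nonempty cells according to the vector
$(\lfloor\phi_i(d_{w'})\rfloor)_i$, for $w'\in\cY$.
\State Replace $\cY$ by a cell selected by Lemma~\ref{lem:em}, with parameter
$\epsilon_1$ and loss $\inf_{w'\in\text{cell}}\|w-w'\|_1$.
\EndFor
\State \Return a point $\tilde w\in\cY$, chosen without looking at $w$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fit}
Algorithm~\ref{alg:fit} is $L\epsilon_1$-smooth. If $w$ belongs to the input set
$\cY$, then with probability at least $1-2L/V$ its output satisfies
$\Pr_{\phi\sim\cT}\big[|\phi(d_w)-\phi(d_{\tilde w})|>\Delta\big]\le1/100$.
\end{lemma}

\begin{proof}
The distance to a public set is $1$-Lipschitz at every $w$, so smoothness follows
by composition.

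Let $\cY_j$ be the set after round $j$. Round $j$ has at most $(V^3+2)^{n_j}$
cells. For large $C$, with probability at least $1-1/V$ the selected loss exceeds
the minimum by less than $2^{j-1}$. If this happens in all rounds, induction gives
points $w_j\in\cY_j$ with $\|w_j-w\|_1\le2^j$.

Take the cover from Lemma~\ref{lem:entropy} with center $w$ and $r=2^{j+1}$. It
does not depend on the tests drawn. Call two of its centers $c,c'$ far if
$\Pr_\phi[|\phi(c)-\phi(c')|>3]>1/(100L)$. By the choice of $n_j$ and a union
bound over $\exp(2^{j+2}\kappa)$ pairs, with probability at least $1-1/V$ every
far pair differs by more than $3$ on some test of round $j$. Assume this event.
Two points of $\cY_j$ within distance $2^{j+1}$ of $w$ differ by less than $1$ on
all those tests, so their centers are not far. The two points therefore differ by
more than $5$ on a random test with probability at most $1/(100L)$.

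Put $w_{L+1}=\tilde w$, which is within $V^3\le2^L$ of $w$. The last conclusion
applies to $w_j,w_{j+1}$ for each $j=1,\dots,L$. Also $w$ and $w_1$ differ by at
most $2$ on every test. Summing along this chain proves the lemma.
\end{proof}

To pass from most tests to all pairs, we repeatedly find and repair the
inaccurate entries by group testing. Given the current public table $y$, let
$\Bad_t(w')=\{q:|d_{w'}(q)-y_q|>t\}$, where $q$ ranges over pairs.

\begin{algorithm}[h]
\caption{Private algorithm that is accurate on $\cX$.}\label{alg:release}
\begin{algorithmic}[1]
\State Add $\mathrm{Lap}(1)$ to every weight and round to integers, obtaining
$\bar w$.
\State Set $y=0$, $t=0$ and $m=\binom V2$.
\While{$m\ge1$}
\State Let $\cY=\{w'\in\cX:\|w'-\bar w\|_1\le6V^2,\ |\Bad_t(w')|\le m\}$. If
$\cY=\emptyset$, return $y$.
\State Let $\cT$ be the law of $\phi_Q(d)=\max_{q\in Q}|d_q-y_q|$, where $Q$
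contains each pair independently with probability $1/(2m)$ and
$\phi_\emptyset=0$.
\State Let $\tilde w=\mathrm{Fit}(\cY,\cT)$ and $I=\Bad_t(\tilde w)$.
\State If $I\ne\emptyset$, run Fit on $\cY$ with the test $d\mapsto d_q$ for
uniform $q\in I$. Overwrite $y$ on $I$ by the distances under its output.
\State Set $t\gets t+\Delta$ and $m\gets\lfloor m/2\rfloor$.
\EndWhile
\State \Return $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:release}
Algorithm~\ref{alg:release} is $O(\kappa\log^5V)$-smooth. For every $w\in\cX$ its
error is $O(\log^2V)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The algorithm reads $w$ only in the first line and in $O(\log V)$ calls to Fit.
This gives the smoothness.

By Markov's inequality, $\|\bar w-w\|_1\le10.5E\le6V^2$ with probability at least
$0.9$. Assume this, and assume that every call to Fit has the guarantee of
Lemma~\ref{lem:fit}. We show that $|\Bad_t(w)|\le m$ at the start of each round,
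which also ensures $w\in\cY$. This holds initially.

In a round we have $|I|\le m$, so $Q$ avoids $I$ with probability at least $1/2$.
Suppose that $\Bad_{t+\Delta}(w)\setminus I$ had more than $m/4$ elements. Then
$Q$ would also meet this set, independently, with probability at least
$1-e^{-1/8}$. When both happen, $\phi_Q(d_{\tilde w})\le t$ and
$\phi_Q(d_w)>t+\Delta$. Since $\frac12(1-e^{-1/8})>1/100$, this contradicts
Lemma~\ref{lem:fit}. The second call leaves at most $m/100$ entries in $I$ with
error above $\Delta$. In total at most $m/4+m/100\le m/2$ entries have error above
$t+\Delta$, as required.

After $O(\log V)$ rounds $m=0$ and $t=O(\log^2V)$. The failure probability is at
most $0.1+O(\log^2V/V)\le1/2$.
\end{proof}

\begin{theorem}[Hidden routes cost at most a square]\label{thm:upper}
For every graph $\mathbf G$, every $\epsilon>0$ and every $\beta\in(0,1/2]$, there
is an $\epsilon$-DP algorithm with the following guarantee. For every weight
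function $w$, with probability at least $1-\beta$ it releases all pairwise
distances with error at most
\[
\gamma(w)^2\cdot2^{O(\sqrt{\log V\log\log V})}\cdot\frac{\log(1/\beta)}\epsilon.
\]
\end{theorem}

\begin{proof}
For bounded $V$, add Laplace noise to each distance. Otherwise consider the guesses
$\gamma^2=2^i$ for $0\le i\le\lceil\log V\rceil$. Run
Algorithm~\ref{alg:release} independently $\lceil\log(2/\beta)\rceil$ times for
each guess, and let $n$ be the total number of runs. In each run use the input
$\lambda w$ and divide the output by $\lambda$, where
$\lambda=\Theta(\epsilon/(n\kappa\log^5V))$ makes the run $\epsilon/(2n)$-smooth.
Then select one of the $n$ tables by Lemma~\ref{lem:em}, with parameter
$\epsilon/2$ and with its error as the loss. The whole algorithm is
$\epsilon$-DP.

Since $1\le\gamma(w)^2\le V$, some guess lies in $[\gamma(w)^2,2\gamma(w)^2]$. For
that guess $\lambda w\in\cX$. With probability at least $1-\beta/2$, one of its
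runs has error $O(\log^2V/\lambda)=O(n\kappa\log^7V/\epsilon)$. With probability
at least $1-\beta/2$, the selection adds only $O(\log(n/\beta)/\epsilon)$.
\end{proof}

In particular, the routes determine the optimal error of every topology up to a
square, and pure DP costs at most the square of approximate DP on the same graph,
in both cases up to a factor $V^{o(1)}$.

\begin{corollary}\label{cor:graph}
Fix $\epsilon_0,\delta_0,\beta_0$ as in Lemma~\ref{lem:linear}. Let
$\alpha_{\rm pure}(\mathbf G)$ and $\alpha_{\rm approx}(\mathbf G)$ be the optimal
worst-case errors on $\mathbf G$, at failure probability $\beta_0$, under
$\epsilon_0$-DP and $(\epsilon_0,\delta_0)$-DP. Then
\[
\gamma(\mathbf G)/\log^{O(1)}V\le\alpha_{\rm approx}(\mathbf G)
\le\alpha_{\rm pure}(\mathbf G)\le\gamma(\mathbf G)^2\,V^{o(1)}.
\]
\end{corollary}

\begin{proof}
Only the first inequality remains, and it follows by the reduction of
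\citet{Chen23}. Take $w$ attaining $\gamma(\mathbf G)$. Perturb it slightly so that
its shortest paths become unique. They form a routing $\Pi$ for $w$. Scale the
perturbed weights up to $w^*$, so that each route beats every other path between
its ends by more than $V$. Then $d_{w^*+x}=d_{w^*}+J_\Pi x$ for all
$x\in\{0,1\}^{\mathbf E}$, and Lemma~\ref{lem:linear} applies.
\end{proof}

\section{Distances Release in Depth Bounded Graphs}

We now show that the square cannot be avoided. The idea is to store $B$ bits by
choosing one of $2^B$ parallel tracks, each of length $B$, and making it free. To
read bit $j$, we ask for the cheapest track whose name has a $1$ in position $j$.
The answer is $0$ if the stored bit is $1$, and is usually at least $B/2$ otherwise.
Many such choices share the same edges, as in a Bloom filter
\citep{Bloom70,BMRV02}, so we use only a constant number of edges per stored bit.
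The gap has grown by a factor $B/2$, where sums along fixed paths would give about
$\sqrt B$. We then recurse, using the bits read at one level as the edges of the
next.

A path must be prevented from changing tracks at shared edges. For this we use
strict convexity, as in constructions of graphs with unique paths \citep{Hesse03}.
Our paths overlap at all scales, as do those of \citet{BH23}. Reusing one parabola
at every level keeps the size polynomial.

\vspace{0.1in}
\noindent\textbf{Labels.} Fix integers $B\ge12$ and $D\ge1$. Put $b=2^B$,
$m=bB/2^{10}$ and $N=12B^Dm^{2D}+1$. A \emph{label} of length $t\le D$ is a string
$v\in\{0,\dots,m-1\}^t$. Write $v_{\le\tau}$ for its prefix of length $\tau$, and
$v^-=v_{\le t-1}$. Subdivide $[0,2m^D]$ repeatedly into $m$ equal parts, so that
each label names an interval. Let $c(v)$ be the midpoint of that interval, which is
an integer. Define
\[
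\varphi(v)=\big(c(v),c(v)^2\big),\qquad\sigma(\emptyset)=0,\qquad
\sigma(v)=B\sigma(v^-)+(B+1)\varphi(v).
\]

\noindent\textbf{Blocks.} A \emph{block} of level $t$ is a random layered directed
graph. Its \emph{lines} are the pairs $(p,v)$ with $p\in\mathbb Z_N^2$ and $|v|=t$.
Its \emph{slots} are the triples $(p,v,j)$ with $j\in[B]$. Slot $(p,v,j)$ has an
entry vertex $\vin(p,v,j)$ at position $p$. It shares with the other slots of its
line an exit vertex $\vout(p,v)$ at position $p+\sigma(v)$.

A block of level $0$ has one \emph{data edge} from the entry of each slot to its
exit.

A block of level $t\ge1$ contains $Bb$ disjoint, independent blocks of level $t-1$.
They are indexed by $(i,k)\in[B]\times[b]$, and we call $i$ the \emph{stage}. For
every line $(p,v)$ and stage $i$, independently draw a uniform bijection
$\pi_i:\{0,1\}^B\to[b]$ and a uniform map $\iota_i:\{0,1\}^B\to[B]$. Put
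\[
p_i=p+i\varphi(v)+(i-1)\sigma(v^-).
\]
The line has one \emph{track} for each $a\in\{0,1\}^B$. At stage $i$, track $a$
uses the slot $(p_i,v^-,\iota_i(a))$ of the sub-block $(i,\pi_i(a))$. For each
track we add the following edges, called \emph{links}, all labeled $v$:
\begin{itemize}
\item from $\vin(p,v,j)$ to the entry of its first slot, for each $j$ with $a_j=1$;
\item from the exit of its slot at stage $i$ to the entry of its slot at stage
$i+1$, for $i<B$;
\item from the exit of its last slot to $\vout(p,v)$.
\end{itemize}
A link labeled $v$ changes the position by $\varphi(v)$, and a data edge leaves it
unchanged. Every directed path from an entry to an exit has $h_t$ edges, where
$h_0=1$ and $h_t=Bh_{t-1}+B+1\le3B^t$.

Links have cost $0$, and data edges will have cost $0$ or $1$. The \emph{cost} of a
slot is the least cost of a directed path from its entry to its exit.

\begin{lemma}\label{lem:tracks}
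In a block of level $t\ge1$, the cost of slot $(p,v,j)$ is the minimum, over tracks
$a$ of $(p,v)$ with $a_j=1$, of the total cost of the $B$ slots that $a$ uses.
\end{lemma}

\begin{proof}
We show that every directed path from $\vin(p,v,j)$ to $\vout(p,v)$ follows one
track. For $1\le\tau\le t$, such a path has exactly $(B+1)B^{t-\tau}$ links with
labels of length $\tau$, and
$\sigma(v)=\sum_\tau(B+1)B^{t-\tau}\varphi(v_{\le\tau})$. If its labels are
$u_1,u_2,\dots$, comparing positions gives
\[
\sum_\ell\varphi(u_\ell)\equiv\sum_\ell\varphi(v_{\le|u_\ell|})\pmod N.
\]
Both sides have coordinates in $[0,N)$, so they are equal in $\mathbb Z^2$. Hence
\[
\sum_\ell\big(c(u_\ell)-c(v)\big)^2=\sum_\ell\big(c(v_{\le|u_\ell|})-c(v)\big)^2.
\]
The point $c(v)$ is interior to the interval of $v_{\le\tau}$. So among labels of
length $\tau$, the prefix $v_{\le\tau}$ has the unique nearest midpoint. It follows
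that every $u_\ell$ is a prefix of $v$.

The first link belongs to a track $a$ of $(p,v)$ with $a_j=1$. Suppose the path has
followed $a$ into the sub-block $(i,\pi_i(a))$. Its labels there are prefixes of
$v$, so it leaves the sub-block at position $p_i+\sigma(v^-)$, by a link labeled
$v$. This position and label force the link to belong to the line $(p,v)$. Since
$\pi_i$ is a bijection, the link belongs to track $a$. Induction on $i$ completes
the proof.
\end{proof}

\noindent\textbf{Storing bits.} A \emph{demand} $x$ assigns a bit to each slot of a
block. At level $0$, give each data edge cost $0$ if its slot has demand $1$, and
cost $1$ otherwise. At level $t\ge1$, each line $(p,v)$ \emph{activates} the track
$(x(p,v,1),\dots,x(p,v,B))$. A slot of a sub-block receives demand $1$ exactly when
some active track uses it, and we recurse.

\begin{lemma}\label{lem:gap}
Fix a demand for a block of level $t$. Every slot with demand $1$ has cost $0$. Each
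slot with demand $0$ has cost at least $(B/2)^t$ with probability at least
$1-2^{-9}$ over the random block.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being clear. A slot with demand $1$ can use
the active track of its line, and all slots of that track have cost $0$.

Let $x(p,v,j)=0$, let $a^*$ be the active track of $(p,v)$, and fix a track $a$ with
$a_j=1$. Then $a\ne a^*$. Condition on the slots used by the active tracks of all
lines. This fixes the demands of the sub-blocks and reveals nothing about their
internal randomness.

At stage $i$, track $a$ now uses a uniform one of the $(b-1)B$ slots
$(p_i,v^-,\cdot)$ in the sub-blocks $(i,k)$ with $k\ne\pi_i(a^*)$. Exactly $m$ lines
use slots of this form at stage $i$, one for each choice of the last digit of the
label. So the slot has demand $1$ with probability at most
$m/((b-1)B)\le2^{-9}$. If it has demand $0$, then by induction its cost is below
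$(B/2)^{t-1}$ with probability at most $2^{-9}$.

Call a stage cheap if its slot costs less than $(B/2)^{t-1}$. Each stage is cheap
with probability at most $2^{-8}$. These events are conditionally independent,
because different stages use different maps and different sub-blocks. If track $a$
costs less than $(B/2)^t$, then more than $B/2$ stages are cheap. This has
probability at most $2^B\cdot2^{-4B}$. By Lemma~\ref{lem:tracks} and a union bound
over the tracks, the failure probability is at most $2^{-2B}\le2^{-9}$.
\end{proof}

\begin{theorem}[Hidden routes can cost a square]\label{thm:lower}
For every $\zeta\in(0,1)$ there are $c,C>0$ such that, for every sufficiently large
$h$, some connected undirected graph $\mathbf G$ with $V\le h^C$ has the following
properties for all $0<\epsilon\le1$ and $W\ge h/\epsilon$.
\begin{enumerate}
\item[(a)] For every $w\in[W,2W]^{\mathbf E}$, all shortest paths have at most $h$
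edges. In particular $\gamma(w)\le\sqrt h$.
\item[(b)] For every $\epsilon$-DP algorithm there is $w\in[W,2W]^{\mathbf E}$ on
which its error is at least $c\,h^{1-\zeta}/\epsilon$ with probability more than
$1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $B=2^{\lceil11/\zeta\rceil}$ and $D=\lfloor\log_B(h/12)\rfloor$. A block of
level $D$ has $K=N^2m^DB$ slots and $M=(Bb)^DN^2B=2^{10D}K$ data edges. Say that a
slot fails if it has demand $0$ and cost below $(B/2)^D$. By Lemma~\ref{lem:gap} we
can fix a block in which a uniform demand $x\in\{0,1\}^K$ has at most $K/512$ failed
slots in expectation. Then at least half of the demands have at most $K/256$ failed
slots. Call these demands good.

To form $\mathbf G$, forget the directions and add a root, joined to each vertex of
the block by its own path of $h_D$ edges. The block has at most $2(D+1)M$ vertices,
so $V\le(Bb)^{O(D)}\le h^C$. Any two vertices are joined through the root by at most
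$2h_D$ edges. For weights in $[W,2W]$, a shortest path therefore has at most
$4h_D\le12B^D\le h$ edges. This proves (a).

For (b), put $\eta=2^{-10D}/(4\epsilon)$ and $g=\eta(B/2)^D$, so that
$\eta\le g\le W$. Let $w_x$ give each data edge weight $W$ plus $\eta$ times its cost
under demand $x$, and give every other edge weight $W$. Consider a path in
$\mathbf G$ from the entry of a top-level slot to its exit. Either it is a directed
path of the block, with $h_D$ edges, or it has at least $h_D+2$ edges. The distance
between entry and exit is thus $h_DW$ if the slot has demand $1$. It is at least
$h_DW+g$ if the slot has demand $0$ and does not fail.

We finish with a packing argument \citep{HT10}. Suppose that an $\epsilon$-DP
algorithm has error below $g/2$ with probability at least $1/2$ on every $w_x$.
Compare its answers with $h_DW+g/2$ to obtain a string $\hat x\in\{0,1\}^K$. On input
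$w_x$ with $x$ good, $\hat x$ is within Hamming distance $K/256$ of $x$ with
probability at least $1/2$. Let $w_0$ be the input for the all-zero demand. We have
$\|w_x-w_0\|_1\le\eta M$ and $\epsilon\lceil\eta M\rceil\le K/4+1$. By group privacy,
the same event has probability at least $\frac12e^{-K/4-1}$ on input $w_0$. A Hamming
ball of radius $K/256$ has at most $2^{K/20}$ points, so summing over good $x$ gives
\[
2^{K-1}\cdot\tfrac12e^{-K/4-1}\le2^{K/20}.
\]
This is false for $K\ge12$. Hence on some $w_x$, with probability more than $1/2$,
the error is at least
\[
\frac g2=\frac{(B/2^{11})^D}{8\epsilon}\ge\frac{(B^D)^{1-\zeta}}{8\epsilon}
\ge\frac1{8\epsilon}\Big(\frac h{12B}\Big)^{1-\zeta}.\qedhere
\]
\end{proof}

On these graphs $\log V=O(\log h)$. If the routes were given, summing Laplace noise
along them would achieve error $O(\sqrt h\log h/\epsilon)$ under pure DP. The lower
bound is therefore caused by hiding the routes.

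\begin{corollary}\label{cor:tight}
For no constant $\xi>0$ can $\gamma(w)^2$ in Theorem~\ref{thm:upper} be replaced by
$\gamma(w)^{2-\xi}$, even with an arbitrary factor $V^{o(1)}$.
\end{corollary}

\begin{proof}
We may assume $\xi<2$. Take $\zeta=\xi/4$ in Theorem~\ref{thm:lower}. Such an
algorithm would have error $h^{1-\xi/2+o(1)}/\epsilon$ there by (a), contradicting
(b).
\end{proof}

\begin{corollary}[Directed graphs]\label{cor:directed}
For every $\zeta\in(0,1)$ and all large $h$, there is a directed acyclic graph of
depth at most $h$ with at most $h^C$ vertices for which the following holds. Let
$0<\epsilon\le1$ and $A\ge1$. Suppose an $\epsilon$-DP algorithm, on every $w$ and
with probability at least $1/2$, outputs $y$ with
$d_w-\alpha\le y\le A\,d_w+\alpha$ on all reachable pairs. Then
$\alpha\ge c\,h^{1-\zeta}/\epsilon$. The constants $c,C>0$ depend only on $\zeta$.
\end{corollary}

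\begin{proof}
Use the block from Theorem~\ref{thm:lower} itself, with weights $\eta$ times the
costs. A slot with demand $1$ has distance $0$, so its answer is at most $\alpha$. A
slot with demand $0$ that does not fail has answer at least $g-\alpha$. If
$\alpha<g/2$, the same packing argument gives a contradiction.
\end{proof}

\section{Conclusion}

Under pure differential privacy, the error for hidden routes is at most the square of
the error for the same routes made public, up to a factor $V^{o(1)}$. This holds for
every graph and every weight function, and the exponent $2$ is optimal. For instances
whose shortest paths have at most $h$ edges, the optimal exponent of $h$ is $1$ with
hidden routes, while known routes allow $1/2$.

It remains open whether hiding the routes has a polynomial cost under approximate DP,
and whether a construction like ours can pass $V^{1/4}$. We also do not know whether
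Theorem~\ref{thm:upper} can be achieved in polynomial time, or with polylogarithmic
overhead.

\end{document}
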